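# The Cost of Parameter-free Spectral Detection in Correlated Spiked Wigner Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Du, Hu and Lepsveridze detect correlated spikes in two Wigner matrices of unknown signal strengths by searching over a grid of TAP matrices, and ask what is possible with more views. We determine how far this approach can be improved among all tests that look for an outlying top eigenvalue of a fixed symmetric matrix polynomial in the $L$ views. The cost of such a test is its *width*, the number of blocks in a linearization, and the matrix dimension tends to infinity first. For two views, a test of width $d$ attains the threshold at no more than $d/2$ nondegenerate pairs of signal strengths, and the least width that comes within $\varepsilon$ of the threshold is $\Theta(1/\varepsilon)$. For fixed $L$, it is $\Theta(\varepsilon^{-(L-1)(L+2)/4})$. For large $L$ there is a sharp transition. Detecting every signal at least $t$ times the threshold takes width $\exp(\Theta(L^2/t^4))$ when $1+\delta\le t\le(\frac12-\delta)L^{1/4}$, whereas an explicit statistic of polynomial width suffices when $t\ge(\frac12+\delta)L^{1/4}$.

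**Contents.** 1. Introduction. 2. Analysis of the resolvent. 3. Outlier analysis. 4. Upper bounds. 5. Lower bounds. A. Tail bounds for Hadamard products.

## 1. Introduction

In the spiked Wigner model, the data matrix has an outlying eigenvalue whenever the signal is above the threshold, and nothing about the signal needs to be known in order to use it. With several correlated views the situation changes. The views have to be combined, and the combination suggested by the TAP equations depends on their signal strengths and correlations.

For two views, Du, Hu and Lepsveridze [DHL26] remove this dependence in two steps. They substitute the critical correlation for the true one, which costs nothing. They then search over about $\varepsilon^{-18}$ pairs of signal strengths, which brings them within $\varepsilon$ of the threshold. They observe that the first step seems to have no counterpart for more views. Both they and Yang, Sen and Lu [YSL26] pose the design of parameter-free multi-view methods as an open problem.

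It is not clear from these works whether searching is necessary. A better matrix, perhaps nonlinear in the data, might attain the threshold for all parameters at once, as the data matrix does for one view.

We show that no fixed matrix polynomial does so, and we find how large such a statistic must be for a given accuracy. With a fixed number of views, a well-chosen grid search is optimal up to a constant factor. With many views, polynomial-size statistics lose a factor $(\frac12+o(1))L^{1/4}$ in signal strength, and any smaller constant requires exponential size.

### 1.1. Model and problem formulation

#### 1.1.1. The multi-view spiked Wigner model

Fix $L\ge2$ and a positive semidefinite $L\times L$ matrix $\Gamma$. Under $\mathbb P_\Gamma$ we observe
$$Y_\ell=a_\ell a_\ell^\top+Z_\ell,\qquad \ell\in[L].$$
Here the $Z_\ell\sim\mathrm{GOE}(1/n)$ are independent, and the $n\times L$ matrix $(a_1,\dots,a_L)$ is independent of them and has i.i.d. $\mathcal N(0,\Gamma/n)$ rows. The signal strength of view $\ell$ is $\Gamma_{\ell\ell}$. The null model is $\Gamma=0$. Writing $\circ$ for the entrywise product and $\|\cdot\|$ for the operator norm, put
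$$\sigma(\Gamma)=\|\Gamma\circ\Gamma\|^{1/2}.$$
We call $\Gamma\succeq0$ *critical* if $\sigma(\Gamma)=1$. This is the information-theoretic threshold for weak recovery; see [DHL26] for two views and [YSL26] for nondegenerate $\Gamma$ in general.

For $L=2$ we write $\Gamma_{11}=\alpha$, $\Gamma_{22}=\beta$ and $\Gamma_{12}=\rho\sqrt{\alpha\beta}$ with $\rho\in[0,1]$. If $\alpha,\beta\in(0,1]$, then $\sigma(\Gamma)>1$ exactly when
$$\rho>\kappa(\alpha,\beta):=\Big(\frac{(1-\alpha^2)(1-\beta^2)}{\alpha^2\beta^2}\Big)^{1/4}.$$

#### 1.1.2. Spectral statistics and their width

**Definition 1.1.** Let $d=d_1+d_2$ with $d_1\ge1$ and $d_2\ge0$. Let $A_0,\dots,A_L$ be real $d\times d$ matrices, independent of $n$ and of the data, whose lower right $d_2\times d_2$ corners are strictly lower triangular. Set
$$\mathcal A(Y)=A_0\otimes I_n+\sum_{\ell=1}^L A_\ell\otimes Y_\ell=\begin{pmatrix}\mathcal A_{11}&\mathcal A_{12}\\ \mathcal A_{21}&\mathcal A_{22}\end{pmatrix},\qquad W(Y)=\mathcal A_{11}+\mathcal A_{12}(I-\mathcal A_{22})^{-1}\mathcal A_{21}.$$
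Since $\mathcal A_{22}$ is nilpotent, $W$ is a $d_1\times d_1$ matrix of noncommutative polynomials. If it is symmetric as a polynomial in symmetric variables, we call it a *spectral statistic of width $d$*. It is *linear* if $d_2=0$.

The width counts the vectors of $\mathbb R^n$ that are stored when $W$ is applied to a vector. Every real symmetric matrix polynomial is a spectral statistic, with one auxiliary block for each intermediate product. For example, $Y_1Y_2^2Y_1$ has width $4$.

Under the null model the top eigenvalue $\lambda_1(W)$ converges to a constant $\lambda_*(W)$ (Section 2). We say that $W$ *detects* $\Gamma$ if, for some $c>0$,
$$\mathbb P_\Gamma\big[\lambda_1(W(Y))\ge\lambda_*(W)+c\big]\to1\qquad\text{as }n\to\infty.$$
A search for an outlier among $W_1,\dots,W_N$ is the single statistic $\bigoplus_i(W_i-\lambda_*(W_i)I)$, whose width is the sum of the widths.

For a set $\mathcal K$ of positive semidefinite matrices, let $\mathsf d(\mathcal K,t)$ be the least width of a statistic that detects every $\Gamma\in\mathcal K$ with $\sigma(\Gamma)\ge t$. We write $\mathsf d_L(t)$ when $\mathcal K$ consists of all positive semidefinite $L\times L$ matrices. The limit in $n$ is always taken first.

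### 1.2. Main results

**Theorem 1.2 (Informal).** *Consider tests based on an outlying top eigenvalue of a fixed matrix polynomial.*

- *For fixed $L$ and a nondegenerate convex family of models, coming within $\varepsilon$ of the threshold costs a factor $\varepsilon^{-1/2}$ in width for each unknown parameter after the first.*
- *For large $L$ and unknown $\Gamma$, polynomial width suffices above $(\frac12+\delta)L^{1/4}$ times the threshold. Exponential width is necessary below $(\frac12-\delta)L^{1/4}$ times the threshold.*

We begin with two views. Say that $W$ *attains the threshold* at $(\alpha,\beta)$ if it detects the model $(\alpha,\beta,\rho)$ for every $\rho\in(\kappa,1]$.

**Theorem 1.3 (Two views).** *Let $L=2$.*

*(i) A spectral statistic of width $d$ attains the threshold at no more than $d/2$ of the pairs $(\alpha,\beta)\in(0,1)^2$ with $\kappa(\alpha,\beta)<1$. For any $N$ such pairs, some statistic of width $2N$ attains the threshold at all of them.*

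*(ii) As $\varepsilon\downarrow0$, the least width of a spectral statistic that detects every model with $\alpha,\beta\in(2\varepsilon,1]$ and $\kappa+\varepsilon<\rho\le1$ is $\Theta(1/\varepsilon)$.*

The requirement in (ii) is the detection guarantee of [DHL26, Theorem 1.4] for the Wigner model. Our upper bound uses their matrices on a smaller grid. So their exponent $18$ can be lowered to $1$, and no change of statistic lowers it further.

**Theorem 1.4 (A fixed number of views).** *Let $\mathcal K$ be a convex set of positive semidefinite $L\times L$ matrices, of affine dimension $p\ge1$. Suppose that $\mathcal K$ contains a matrix $\Gamma_0$ with $\sigma(\Gamma_0)<1$, and that its relative interior contains a critical matrix $\Gamma_*$ with no zero entries. Then, with constants depending on $\mathcal K$,*
$$\mathsf d(\mathcal K,1+\varepsilon)=\Theta\big(\varepsilon^{-(p-1)/2}\big)\qquad\text{as }\varepsilon\downarrow0.$$

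If nothing is known, then $p=L(L+1)/2$ and $\mathsf d_L(1+\varepsilon)=\Theta(\varepsilon^{-(L-1)(L+2)/4})$.

Suppose instead that the strengths $\alpha_\ell\in(0,1)$ are known and that $\sum\alpha_\ell^2>1$. Then $p=\binom L2$, and we may take $\Gamma_0$ diagonal and $\Gamma_*$ with equal correlations. The width is $\Theta(\varepsilon^{-(L-2)(L+1)/4})$. The exponent vanishes at $L=2$, in agreement with the substitution of $\kappa$ for $\rho$ in [DHL26]. It is positive for $L\ge3$, so no finite collection of matrices can play the same role for more views.

Our last result concerns the dependence on $L$.

**Theorem 1.5 (Many views).** *Fix $\delta\in(0,1/4)$. There are constants $c,C,L_0>0$, depending only on $\delta$, such that the following hold.*

*(i) If $L\ge L_0$ and $1+\delta\le t\le(\frac12-\delta)L^{1/4}$, then*
$$\exp(cL^2/t^4)\le\mathsf d_L(t)\le\exp(CL^2/t^4).$$
*The lower bound holds even when every signal strength is known to equal $(1-\delta)/2$.*

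*(ii) For all $L\ge2$ and $J\ge1$, an explicit linear statistic of width at most $2L^J$ detects every $\Gamma$ with*
$$\sigma(\Gamma)>\frac{L^{1/4}+1}{1+\cos\frac{\pi}{J+1}}.$$
*In particular, $\mathsf d_L\big((\frac12+\delta)L^{1/4}\big)\le L^C$ for $L\ge L_0$.*

The width therefore falls from $e^{\Theta(L)}$ to a polynomial as $t/L^{1/4}$ crosses $\frac12$.

**Remark 1.6 (Eigenvectors).** In each of our constructions, whenever an outlier is guaranteed, some block of the top eigenvector has overlap bounded away from zero with some spike. Conversely, consider statistics whose limiting null spectral law has no atom at its right edge. For these, every lower bound remains true if detection is replaced by the existence of such an overlap with non-vanishing probability. See Propositions 3.1 and 3.2.

### 1.3. Related work and connections to our approach

The closest works are [DHL26] and [YSL26]. The latter analyzes the linearized TAP matrix for any fixed $L$ when $\Gamma$ is known. Evaluating this matrix at critical parameters, so that all candidates share a bound on their spectral edge, is the idea of [DHL26]. For $L=2$, our Corollary 3.3 is their criterion for a mismatched outlier. Li [Li25] reaches the two-view threshold by counting cycles with known parameters. Mergny and Zdeborová [MZ25] show that one particular parameter-free method, partial least squares, is suboptimal in a related model. We know of no earlier lower bound for this problem that covers all polynomial statistics.

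Linearization and the reduction of outliers to a finite determinant are standard; see [BBC17], and [BCSvH24] for spiked matrices with structured noise. The edge bound in Proposition 3.2 is an instance of Lehner's formula [Leh99]. The additional fact we need is that each statistic is governed by a single row contraction, which does not depend on the signal.

The geometry behind our results is that of Pisier's operator Hilbert space $OH_L$, in which a tuple of real matrices has norm $\|\sum C_\ell\otimes C_\ell\|^{1/2}$. The exactness constant of $OH_L$ is of order $L^{1/4}$ [Pis03] (see also [Pis14b]), and the same scale appears in tensor unfolding [RM14]. In [Pis14a], Pisier uses exponentially many separated tuples of unitaries to bound the number of summands needed to represent $OH_L$ in a direct sum. Our lower bounds follow that plan, with three differences. The statistic need not be a direct sum, the separated tuples must consist of positive rank-one matrices, and we obtain the leading constant.

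Our packing inequality is a matrix form of Rankin's argument for spherical caps [Ran55]. The grid for Theorem 1.4 uses Dudley's approximation of convex bodies by polytopes [Dud74].

### 1.4. Proof outline

Section 2 expands the limiting null resolvent of an arbitrary statistic on Fock space. Section 3 uses this expansion to attach to the statistic $d\times d$ matrices $B_\ell$ with $\sum B_\ell B_\ell^\top\preceq I$. Detection forces $\sum B_\ell\otimes C_\ell$ to have spectral radius at least one, where the rank-one matrices $C_\ell$ encode $\Gamma$. A converse for symmetric $B_\ell$ gives the constructions of Section 4.

Section 5 shows that models with $\|\Gamma\circ\Gamma'\|<1$ must use nearly orthogonal parts of $\mathbb C^d$, on average. The lower bounds then reduce to finding many such models. The hardest case is Theorem 1.5. It needs a tail bound with both the right constant and the right speed, which we defer to Appendix A.

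### 1.5. Extensions and open questions

Our lower bounds concern the statistics of Definition 1.1. They do not cover coefficients tuned on the data, or tests based on fluctuations of the spectrum, and they are not information-theoretic. It would be interesting to know whether $\frac12L^{1/4}$ is a barrier for all efficient recovery algorithms when $L$ grows with $n$. We also leave open the corresponding questions for the Wishart model, and the width inside the window $t=(\frac12+o(1))L^{1/4}$.

## 2. Analysis of the resolvent

Given $\Gamma$, set $v_\ell=\Gamma^{1/2}e_\ell$ and $C_\ell=v_\ell v_\ell^\top$. We may write $a_\ell=Xv_\ell$, where $X\in\mathbb R^{n\times L}$ has i.i.d. $\mathcal N(0,1/n)$ entries. For any statistic,
$$\mathcal A(Y)=\mathcal A(Z)+\mathcal X\mathcal C\mathcal X^\top,\qquad \mathcal X=I_d\otimes X,\qquad \mathcal C=\sum_\ell A_\ell\otimes C_\ell.\tag{2.1}$$

Let $\mathcal F$ be the Hilbert space with orthonormal basis $(e_\omega)$ indexed by finite words over $[L]$. Let $\Omega$ be the basis vector of the empty word, and $P_\Omega$ the projection onto it. Define $S_\ell e_\omega=e_{\ell\omega}$, so that $S_k^*S_\ell=\delta_{k\ell}I$. The operators $s_\ell=S_\ell+S_\ell^*$ are free semicircular variables for the state $\langle\Omega,\cdot\,\Omega\rangle$, which is a faithful trace on the $C^*$-algebra they generate.

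We use the strong convergence theorem for independent GOE matrices [Sch05]; see also [BBvH23, Theorem 2.10], and [Mal12] for the standard passage to matrix coefficients. It states that, for every matrix polynomial $P$, the norm and normalized trace of $P(Z)$ converge almost surely to those of $P(s)$. Hence the empirical spectral law of $W(Z)$ converges to the law $\mu_W$ of $W(s)$, and
$$\lambda_1(W(Z))\to\lambda_*:=\max\operatorname{supp}\mu_W=\max\operatorname{spec}W(s).$$

Fix $z>\lambda_*$ and put $\Lambda_z=\operatorname{diag}(zI_{d_1},I_{d_2})$. The operator $\mathcal T=\Lambda_z\otimes I-\mathcal A(s)$ has Schur complement $z-W(s)$, so it is invertible. Define real $d\times d$ matrices $F_\omega$ by
$$\mathcal T^{-1}(\xi\otimes\Omega)=\sum_\omega F_\omega\xi\otimes e_\omega,$$
and let $G=G(z)$ be the coefficient of the empty word. Put $R=(\Lambda_z\otimes I_n-\mathcal A(Z))^{-1}$.

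**Lemma 2.1.** *For every $z>\lambda_*$ the following hold.*

*(i) $G$ is invertible, and $G^{-1}=\Lambda_z-A_0-\sum_\ell A_\ell GA_\ell$.*

*(ii) There is $Q=Q(z)\succ0$ such that*
$$Q=I+\sum_\ell(GA_\ell)^\top Q\,(GA_\ell),\qquad \|\mathcal T^{-1}(\xi\otimes\Omega)\|=\|Q^{1/2}G\xi\|\quad(\xi\in\mathbb R^d).$$

*(iii) In probability, $\mathcal X^\top R\mathcal X\to G\otimes I_L$ and $\mathcal X^\top R^\top R\mathcal X\to G^\top QG\otimes I_L$.*

*Proof.* Define $\partial_\ell$ on $\mathcal F$ by $\partial_\ell e_{\omega\ell}=e_\omega$, and let it vanish on words that do not end in $\ell$. Checking on basis vectors gives $[\partial_\ell,s_k]=\delta_{k\ell}P_\Omega$. Therefore
$$[I\otimes\partial_\ell,\mathcal T^{-1}]=\mathcal T^{-1}(A_\ell\otimes P_\Omega)\mathcal T^{-1}.$$
Applying this to $\xi\otimes\Omega$ gives $F_{\omega\ell}=F_\omega A_\ell G$. Thus $F_\omega=M_\omega G$, where $M_{\ell_1\cdots\ell_j}=(GA_{\ell_1})\cdots(GA_{\ell_j})$.

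The $\Omega$-component of the identity $\mathcal T\mathcal T^{-1}(\xi\otimes\Omega)=\xi\otimes\Omega$ reads
$$(\Lambda_z-A_0)G-\sum_\ell A_\ell GA_\ell G=I,$$
which proves (i).

Since $\sum_\omega\|F_\omega\xi\|^2<\infty$ and $G$ is invertible, the series $Q=\sum_\omega M_\omega^\top M_\omega$ converges. Splitting off the last letter of each nonempty word gives the first identity in (ii). The second follows from $F_\omega=M_\omega G$.

For (iii), block inversion expresses each block of $R$ through polynomials in $Z$ and blocks of $(z-W(Z))^{-1}$. Approximate $x\mapsto(z-x)^{-1}$ uniformly by polynomials on a compact interval that lies to the left of $z$ and contains $\operatorname{spec}W(s)$ in its interior. Strong convergence then shows that $\|R\|=O(1)$. It also shows that the normalized traces of the blocks of $R$ and $R^\top R$ converge to the entries of $G$ and $G^\top QG$. Finally, if $N$ is independent of $X$ and has bounded norm, Chebyshev's inequality gives $X^\top NX-n^{-1}\operatorname{Tr}(N)I_L\to0$ in probability. ∎

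## 3. Outlier analysis

We first prove a necessary condition for detection, valid for all statistics. Write $\varrho$ for the spectral radius.

**Proposition 3.1.** *For every spectral statistic $W$ of width $d$, there are real $d\times d$ matrices $B_1,\dots,B_L$ with $\sum B_\ell B_\ell^\top\preceq I$ and the following property. Whenever $\Gamma$ satisfies*
$$\varrho\Big(\sum_\ell B_\ell\otimes C_\ell\Big)<1,\tag{3.1}$$
*the following hold in probability under $\mathbb P_\Gamma$.*

*(i) $\lambda_1(W(Y))\to\lambda_*$.*

*(ii) If $\mu_W(\{\lambda_*\})=0$, then any unit top eigenvector $(\psi_1,\dots,\psi_{d_1})$ of $W(Y)$ satisfies $\langle\psi_i,a_\ell\rangle\to0$ for all $i$ and $\ell$.*

*Proof.* Put $B_\ell(z)=(Q^{1/2}GA_\ell Q^{-1/2})^\top$. Lemma 2.1(ii) gives
$$\sum_\ell B_\ell(z)B_\ell(z)^\top=I-Q^{-1}\preceq I.$$
By compactness there is a sequence $z_j\downarrow\lambda_*$ along which each $B_\ell(z_j)$ has a limit $B_\ell$. This choice does not involve $\Gamma$.

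Assume (3.1) and set $K(z)=\sum B_\ell(z)^\top\otimes C_\ell$. For all large $j$ we have $\varrho(K(z_j))<1$, and $\|(I-K(z_j))^{-1}\|$ is bounded uniformly in $j$.

(i) Fix such a point $z=z_j$. With high probability $\lambda_1(W(Z))<z$. Suppose that also $\lambda_1(W(Y))\ge z$. By continuity, $z$ is then an eigenvalue of $W(Z+u(Y-Z))$ for some $u\in(0,1]$. By (2.1), the matrix $R^{-1}-u\mathcal X\mathcal C\mathcal X^\top$ is singular. So $1/u\ge1$ is an eigenvalue of $\mathcal X^\top R\mathcal X\mathcal C$.

By Lemma 2.1(iii), this matrix converges to $\sum GA_\ell\otimes C_\ell$, which is similar to $K(z)$. Hence the event has probability tending to zero. Letting $j\to\infty$ gives $\lambda_1(W(Y))\le\lambda_*+o(1)$. The reverse inequality follows from interlacing, because $W(Y)-W(Z)$ has bounded rank and $\lambda_*\in\operatorname{supp}\mu_W$.

(ii) Let $\xi=e_i\otimes v_\ell$ with $i\le d_1$, and let $R_Y=(\Lambda_z\otimes I_n-\mathcal A(Y))^{-1}$. The upper left block of $R_Y$ is $(z-W(Y))^{-1}$, so
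$$|\langle\psi_i,a_\ell\rangle|\le|z-\lambda_1(W(Y))|\,\|R_Y\mathcal X\xi\|.$$
From $R_Y\mathcal X=R\mathcal X(I-\mathcal C\mathcal X^\top R\mathcal X)^{-1}$ and Lemma 2.1, we obtain
$$\|R_Y\mathcal X\xi\|\to\big\|(I-K(z))^{-1}(Q^{1/2}Ge_i\otimes v_\ell)\big\|\le C\|\mathcal T^{-1}(e_i\otimes\Omega)\|\le C'\|(z-W(s))^{-1}(e_i\otimes\Omega)\|.$$
The last step is block inversion, and $C,C'$ do not depend on $j$. The spectral measure of $e_i\otimes\Omega$ is at most $d_1\mu_W$, so it has no atom at $\lambda_*$. By dominated convergence, the right side is $o(1/(z-\lambda_*))$ as $z\downarrow\lambda_*$. Letting $j\to\infty$ proves (ii). ∎

The next result is a converse for symmetric tuples.

**Proposition 3.2.** *Let $B_1,\dots,B_L$ be real symmetric $d\times d$ matrices with $\|\sum B_\ell\otimes B_\ell\|\le1$, and put*
$$W_B=\sum_\ell\big(B_\ell\otimes Y_\ell-B_\ell^2\otimes I_n\big).$$
*Then $\lambda_*(W_B)\le1$. If $\lambda_1(\sum B_\ell\otimes C_\ell)>1$, there is $c>0$ such that, with high probability under $\mathbb P_\Gamma$, we have $\lambda_1(W_B(Y))\ge1+c$ and the top unit eigenvector satisfies $\max_{i,\ell}|\langle\psi_i,a_\ell\rangle|\ge c$.*

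*Proof.* Let $\mathcal S=\sum B_\ell\otimes S_\ell$. Its range is orthogonal to $\mathbb R^d\otimes\Omega$, so
$$I-W_B(s)=(I-\mathcal S)^*(I-\mathcal S)\succeq I_d\otimes P_\Omega.$$
This gives $\lambda_*\le1$, and also $0\prec G(z)\preceq z^{-1}I$ for $z>1$. As $z\downarrow1$, the matrix $G(z)$ increases to a limit $I-H$ with $0\preceq H\prec I$.

Lemma 2.1(i) yields $H(I-H)^{-1}=\sum B_\ell HB_\ell$. Pairing with $H$ gives
$$\operatorname{Tr}\big[H^2(I-H)^{-1}\big]\le\Big\|\sum_\ell B_\ell\otimes B_\ell\Big\|\operatorname{Tr}H^2\le\operatorname{Tr}H^2.$$
This forces $H=0$.

We may therefore fix $z>1$ such that $(G(z)\otimes I)\,\mathcal C$ has an eigenvalue larger than $1$. By Lemma 2.1(iii), with high probability $R\succ0$ and $(\mathcal X^\top R\mathcal X)^{1/2}\mathcal C(\mathcal X^\top R\mathcal X)^{1/2}$ has an eigenvalue larger than $1$. Then $z-W_B(Y)=R^{-1}-\mathcal X\mathcal C\mathcal X^\top$ has a negative eigenvalue, so $\lambda_1(W_B(Y))>z$. Finally,
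$$\sum_{\ell,i,k}(B_\ell)_{ik}\langle\psi_i,a_\ell\rangle\langle\psi_k,a_\ell\rangle=\psi^\top\big(W_B(Y)-W_B(Z)\big)\psi\ge z-1-o(1),$$
which gives the overlap. ∎

**Corollary 3.3.** *For each critical $\Gamma'$ there is a linear statistic $W_{\Gamma'}$ of width $L$ such that any finite direct sum $\bigoplus_{\Gamma'\in\mathcal G}W_{\Gamma'}$ detects every $\Gamma$ with $\max_{\Gamma'\in\mathcal G}\|\Gamma\circ\Gamma'\|>1$.*

*Proof.* Take $B_\ell=v'_\ell v_\ell'^\top$ in Proposition 3.2. The vectors $v'_\ell\otimes v_\ell$ have Gram matrix $\Gamma'\circ\Gamma$, so $\lambda_1(\sum B_\ell\otimes C_\ell)=\|\Gamma\circ\Gamma'\|$. In the same way, $\|\sum B_\ell\otimes B_\ell\|=\sigma(\Gamma')^2=1$. ∎

Up to a change of basis, $W_{\Gamma'}$ is the TAP matrix of [DHL26, YSL26] evaluated at $\Gamma'$.

## 4. Upper bounds

For a unit vector $x\in\mathbb R^L$ with nonnegative entries, let $\langle M,M'\rangle_x=x^\top(M\circ M')x$. This is a positive semidefinite form on symmetric matrices, and we write $\|\cdot\|_x$ for its seminorm. We extend the definition of $\sigma$ to all symmetric matrices.

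**Lemma 4.1.** *(i) $\sigma(M)=\max_x\|M\|_x$. In particular, $\sigma$ is a norm.*

*(ii) For each critical $\Gamma$ there is a linear functional $\phi_\Gamma$ with $\phi_\Gamma(\Gamma)=1$, $|\phi_\Gamma(M)|\le\sigma(M)$ and $\phi_\Gamma(M)\le\|M\circ\Gamma\|$.*

*(iii) Let $\Gamma,\Gamma'$ be critical, and suppose that $\Gamma\circ\Gamma'$ has positive entries and unit Perron vector $y$. Then $\|\Gamma\circ\Gamma'\|\le1-\frac12\|\Gamma-\Gamma'\|_y^2$.*

*Proof.* Part (i) is the Perron–Frobenius theorem for $M\circ M$. For (ii), take $\phi_\Gamma=\langle\cdot,\Gamma\rangle_x$ with $x$ a Perron vector of $\Gamma\circ\Gamma$, and use Cauchy–Schwarz. For (iii),
$$\|\Gamma\circ\Gamma'\|=\langle\Gamma,\Gamma'\rangle_y=\tfrac12\big(\|\Gamma\|_y^2+\|\Gamma'\|_y^2-\|\Gamma-\Gamma'\|_y^2\big),$$
and the first two seminorms are at most $1$. ∎

### 4.1. Two views

*Proof of the upper bounds in Theorem 1.3.* For $\alpha,\beta\in(0,1)$ write $\alpha=\tanh x$ and $\beta=\tanh y$, so that $\kappa^{-2}=\sinh x\sinh y$. Let $\Gamma'$ be the critical matrix with parameters $(\alpha',\beta',\kappa')$, where $0<\kappa'<1$. The condition $\|\Gamma\circ\Gamma'\|>1$ is equivalent to $\det(I-\Gamma\circ\Gamma')<0$. Since
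$$\frac{1-\alpha\alpha'}{\alpha\alpha'}=\frac{\cosh(x-x')}{\sinh x\sinh x'},$$
this condition reads
$$\rho^2>\kappa^2\cosh(x-x')\cosh(y-y').\tag{4.1}$$
Taking $(x',y')=(x,y)$ for each of the $N$ pairs, Corollary 3.3 gives the second assertion of (i).

For (ii), let $\varepsilon<1/4$. If $\kappa<\varepsilon/2$, decrease $\alpha$ and $\beta$ towards $2\varepsilon$ until $\kappa=\varepsilon/2$. This can only decrease $\|\Gamma\circ\Gamma'\|$, since all entries are nonnegative. So it suffices to verify (4.1) when
$$\alpha,\beta\in[2\varepsilon,1),\qquad \varepsilon/2\le\kappa<1,\qquad\rho>\kappa+\varepsilon/2.$$

Choose $j\ge0$ with $2^{-j-1}<\kappa\le2^{-j}$, and put $h_j^2=2^j\varepsilon/2\le1$. Round $(x,y)$ up to a point $(x',y')\in h_j\mathbb Z^2$. Then $\kappa'\le\kappa<1$, and $\rho/\kappa>1+h_j^2\ge\cosh h_j$. Thus (4.1) holds.

It remains to count the points used. Since $x,y\ge2\varepsilon$, the point $(x,y)$ lies in
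$$D_j=\{\sinh x\sinh y\le4^{j+1}\}\cap[0,M]^2,\qquad M=O(\log(1/\varepsilon)).$$
The set $D_j$ has area $O((j+1)^2)$, because $x\le4^{j+1}/\sinh y$ on it, and symmetrically. It is also closed under decreasing either coordinate. Hence it meets $O((j+1)^2h_j^{-2}+Mh_j^{-1})$ lattice cells. The sum over $j$ is $O(1/\varepsilon)$, and Corollary 3.3 completes the proof. ∎

### 4.2. A fixed number of views

*Proof of the upper bound in Theorem 1.4.* Work in the affine hull of $\mathcal K$, with the Frobenius inner product. The set $\mathcal B=\{\sigma\le1\}$ is a convex body in this space, with $\Gamma_0$ in its interior. For critical $\Gamma\in\mathcal K$, the restriction of $\phi_\Gamma$ has the form
$$\phi_\Gamma(M)=1+g_\Gamma\langle M-\Gamma,\nu_\Gamma\rangle,$$
where $0<g_\Gamma\le C$ and $\nu_\Gamma$ is a unit outer normal to $\mathcal B$ at $\Gamma$.

The points $\Gamma+\nu_\Gamma$ lie on the boundary of the unit neighborhood of $\mathcal B$, which is a fixed convex body. A maximal $h$-separated subset of them therefore has $O(h^{1-p})$ elements. Let $\mathcal G$ be the corresponding set of critical matrices. For each critical $\Gamma\in\mathcal K$ there is $\Gamma'\in\mathcal G$ with
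$$h^2\ge\|(\Gamma-\Gamma')+(\nu_\Gamma-\nu_{\Gamma'})\|_F^2\ge4\langle\Gamma-\Gamma',\nu_\Gamma-\nu_{\Gamma'}\rangle\ge4\langle\Gamma'-\Gamma,\nu_{\Gamma'}\rangle.$$
Thus $\phi_{\Gamma'}(\Gamma)\ge1-Ch^2$.

Now let $\hat\Gamma\in\mathcal K$ satisfy $\sigma(\hat\Gamma)\ge1+\varepsilon$. Write $\hat\Gamma=(1+u)\Gamma-u\Gamma_0$, where $\Gamma$ is a critical point of the segment from $\Gamma_0$ to $\hat\Gamma$. The triangle inequality gives $u\ge\varepsilon/2$. With $\Gamma'$ as above,
$$\|\hat\Gamma\circ\Gamma'\|\ge\phi_{\Gamma'}(\hat\Gamma)\ge1-Ch^2+u\big(1-Ch^2-\sigma(\Gamma_0)\big).$$
This exceeds $1$ when $h$ is a small constant times $\sqrt\varepsilon$. Now apply Corollary 3.3. ∎

### 4.3. Many views

*Proof of the upper bound in Theorem 1.5(i).* Split the views into $q=\max(1,\lfloor t^2/4\rfloor)$ groups, each of size at most $m=\lceil L/q\rceil\le16L/t^2$. The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks. So if $\sigma(\Gamma)\ge t$, the restriction $\Gamma_I$ to some group satisfies $\sigma(\Gamma_I)\ge t/\sqrt q\ge1+\delta$.

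For each group, choose a $(\delta/2)$-net of its critical matrices in the norm $\sigma$. By the volume bound, we can take at most $(1+4/\delta)^{m^2}$ points. Lemma 4.1(ii) gives a net point $\Gamma'$ with
$$\|\Gamma_I\circ\Gamma'\|\ge(1+\delta)(1-\delta/2)>1.$$
The direct sum of the statistics $W_{\Gamma'}$ over all groups and net points therefore detects $\Gamma$. Its width is at most $2L(1+4/\delta)^{m^2}\le\exp(CL^2/t^4)$. ∎

The next construction does not search over parameters.

*Proof of Theorem 1.5(ii).* Let $b=L^{-1/4}$. Let $\Pi$ project $\mathcal F$ onto the words of length at most $J$, a space of dimension at most $2L^J$. On this space define
$$B_\ell=\frac{1}{2+2b}\,\Pi\,(S_\ell+b)(S_\ell+b)^*\,\Pi.$$
We verify the two hypotheses of Proposition 3.2.

Put $N_\ell=(S_\ell+b)\otimes(S_\ell+b)$. Each of the operator rows $(S_\ell\otimes S_\ell)_\ell$, $(S_\ell\otimes I)_\ell$ and $(I\otimes S_\ell)_\ell$ has norm $1$. The triangle inequality gives
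$$\Big\|\sum_\ell N_\ell N_\ell^*\Big\|^{1/2}\le1+2b+b^2\sqrt L=2+2b.$$
Hence $\|\sum B_\ell\otimes B_\ell\|\le1$.

To bound $\lambda_1(\sum B_\ell\otimes C_\ell)$ from below, assume by homogeneity that $\sigma(\Gamma)=1$. If $x\ge0$ is a Perron vector of $\Gamma\circ\Gamma$, then $\Sigma=\sum x_\ell C_\ell$ is nonzero and positive semidefinite, and $\sum C_\ell\Sigma C_\ell=\Sigma$. Normalize it to have trace one. Let $C_\ell$ act on $\mathbb R^{L\times L}$ by left multiplication, which changes only multiplicities. The vectors
$$\psi_j=\sum_{\ell_1,\dots,\ell_j}e_{\ell_1\cdots\ell_j}\otimes C_{\ell_1}\cdots C_{\ell_j}\Sigma^{1/2},\qquad j\ge1,$$
are orthonormal and satisfy $(\sum S_\ell\otimes C_\ell)\psi_j=\psi_{j+1}$.

The compression of $\sum(S_\ell+b)(S_\ell+b)^*\otimes C_\ell$ to $\psi_1,\dots,\psi_J$ is therefore tridiagonal, with off-diagonal entries $b$. Since $C_\ell\succeq0$, each diagonal entry equals
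$$\sum_\ell\operatorname{Tr}\big[(C_\ell^3+b^2C_\ell)\Sigma\big]\ge2b\sum_\ell\operatorname{Tr}(C_\ell^2\Sigma)=2b.$$
Its top eigenvalue is at least $2b+2b\cos\frac\pi{J+1}$. So for general $\Gamma$,
$$\lambda_1\Big(\sum_\ell B_\ell\otimes C_\ell\Big)\ge\frac{1+\cos\frac\pi{J+1}}{L^{1/4}+1}\,\sigma(\Gamma),$$
and Proposition 3.2 applies. The last assertion follows by taking $J$ large in terms of $\delta$. ∎

## 5. Lower bounds

Throughout this section, $W$ is a statistic of width $d$, and $B_1,\dots,B_L$ are given by Proposition 3.1. Call $\Gamma$ *visible* if $\varrho(\sum B_\ell\otimes C_\ell)\ge1$. Every detected matrix is visible, and the set of visible matrices is closed.

**Lemma 5.1 (Packing inequality).** *Let $\Gamma^1,\dots,\Gamma^N$ be visible, and let $0\le\gamma<1\le b$. Suppose that $\sigma(\Gamma^i)^2\le b$ for all $i$, and that $\|\Gamma^i\circ\Gamma^j\|\le\gamma$ for $i\ne j$. Then*
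$$N\le d\,\frac{b-\gamma}{1-\gamma}.$$

*Proof.* For each $i$, choose a nonzero $x_i\in\mathbb C^{d\times L}$ and $\theta_i\in\mathbb C$ with $|\theta_i|\ge1$ such that $\sum_\ell B_\ell x_iC^i_\ell=\theta_ix_i$. Put $M_{ij}=x_i^*x_j$, and scale so that $\|M_{ii}\|_F=1$. Define
$$\Psi=\sum_ix_ix_i^*,\qquad\Psi_\ell=\sum_i\theta_i^{-1}x_iC^i_\ell x_i^*.$$
Then $\Psi=\sum B_\ell\Psi_\ell$. Since $\sum B_\ell B_\ell^\top\preceq I$, it follows that $\|\Psi\|_F^2\le\sum\|\Psi_\ell\|_F^2$. Expanding both sides gives
$$\sum_{i,j}\|M_{ij}\|_F^2\le\sum_{i,j}\sum_\ell\big|(v^i_\ell)^\top M_{ij}v^j_\ell\big|^2\le\sum_{i,j}\|\Gamma^i\circ\Gamma^j\|\,\|M_{ij}\|_F^2.\tag{5.1}$$
The second inequality holds because the matrices $v^i_\ell(v^j_\ell)^\top$, $\ell\in[L]$, have Gram matrix $\Gamma^i\circ\Gamma^j$.

The left side of (5.1) is $\|\Psi\|_F^2$, so $(1-\gamma)\|\Psi\|_F^2\le(b-\gamma)N$. On the other hand, $\operatorname{Tr}\Psi=\sum\operatorname{Tr}M_{ii}\ge N$. Since $\Psi$ is a $d\times d$ matrix, $\|\Psi\|_F^2\ge N^2/d$. The two bounds give the claim. ∎

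### 5.1. A fixed number of views

*Proof of the lower bound in Theorem 1.4.* Take a small compact neighborhood of $\Gamma_*$ in the relative interior of $\mathcal K$. For $\Gamma,\Gamma'$ in it, the entries of $\Gamma\circ\Gamma'$ are bounded above and below by positive constants, and so are those of its unit Perron vector. If both matrices are critical, Lemma 4.1(iii) gives
$$\|\Gamma\circ\Gamma'\|\le1-c\|\Gamma-\Gamma'\|_F^2.$$
The critical matrices in this neighborhood include a relatively open piece of the boundary of a $p$-dimensional convex body. So we can choose $N=\Omega(h^{1-p})$ of them, $\Gamma^1,\dots,\Gamma^N$, at mutual distance at least $h$.

Put $\hat\Gamma^i=(1+u)\Gamma^i-u\Gamma_0$, with $u=\varepsilon/(1-\sigma(\Gamma_0))$. For small $\varepsilon$ these matrices lie in $\mathcal K$. They satisfy $\sigma(\hat\Gamma^i)\ge1+\varepsilon$, so they must be visible. For a constant $C$ and $i\ne j$,
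$$\sigma(\hat\Gamma^i)^2\le1+C\varepsilon,\qquad\|\hat\Gamma^i\circ\hat\Gamma^j\|\le1-ch^2+C\varepsilon.$$
Choose $h$ so that $ch^2=2C\varepsilon$. Lemma 5.1 gives $d\ge N/2=\Omega(\varepsilon^{-(p-1)/2})$. ∎

### 5.2. Two views

*Proof of the lower bounds in Theorem 1.3.* (i) Suppose that $W$ attains the threshold at $N$ distinct pairs. The corresponding critical matrices $\Gamma^i$ are limits of detected matrices, so they are visible. They have positive entries and rank two. By Lemma 4.1(iii), $\|\Gamma^i\circ\Gamma^j\|<1$ for $i\ne j$.

Thus (5.1) forces $M_{ij}=0$ for $i\ne j$, and equality in each diagonal term. Equality says that $M_{ii}$ is fixed by the positive semidefinite contraction $M\mapsto\sum C^i_\ell MC^i_\ell$. That is,
$$M_{ii}=\sum_\ell y_\ell C^i_\ell,\qquad y_\ell=(v_\ell^i)^\top M_{ii}v^i_\ell\ge0.$$
The vector $y$ is nonzero and satisfies $y=(\Gamma^i\circ\Gamma^i)y$, so both its entries are positive. Hence $M_{ii}$ has rank two. The ranges of the $x_i$ are then mutually orthogonal planes in $\mathbb C^d$, and $d\ge2N$.

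(ii) Let $\mathcal K$ be a small ball around the critical matrix with $\alpha=\beta=4/5$ and $\rho=3/4$. With $\alpha,\beta<1$ fixed, $\sigma$ is increasing in $\rho$. By the triangle inequality it is Lipschitz in $\rho$ with constant $\sqrt{\alpha\beta}<1$. So on $\mathcal K$, the bound $\sigma\ge1+\varepsilon$ implies $\rho>\kappa+\varepsilon$. Theorem 1.4 with $p=3$ gives $d=\Omega(1/\varepsilon)$. ∎

### 5.3. Many views

The hard examples come from the following proposition, proved in Appendix A.

**Proposition 5.2.** *For every $\xi>0$ there are $c>0$ and $L_0$ with the following property. If $L\ge L_0$ and $r$ is an integer with $\sqrt L\le r\le L$, then there are $N\ge e^{cr^2}$ positive semidefinite $L\times L$ matrices $\Gamma^i$, with unit diagonal and rank at most $r$, such that*
$$\|\Gamma^i\circ\Gamma^j\|\le4+\xi\qquad\text{for all }i\ne j.$$

*Proof of the lower bound in Theorem 1.5(i).* Let $\alpha=(1-\delta)/2$ and $r=\lfloor\alpha^2L/t^2\rfloor$. Since $t\le(\frac12-\delta)L^{1/4}$, we have $\sqrt L\le r\le L$ for large $L$. Take the matrices of Proposition 5.2 with $\xi=4\delta$. Testing against the constant vector gives
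$$\sigma(\Gamma^i)^2\ge\frac{\|\Gamma^i\|_F^2}{L}\ge\frac{(\operatorname{Tr}\Gamma^i)^2}{Lr}=\frac Lr.$$
So each model $\alpha\Gamma^i$ has all signal strengths equal to $\alpha$, and satisfies $t\le\sigma(\alpha\Gamma^i)\le\sqrt L$. For $i\ne j$,
$$\|\alpha\Gamma^i\circ\alpha\Gamma^j\|\le(1-\delta)^2(1+\delta)\le1-\delta.$$
By Lemma 5.1, at most $dL/\delta$ of these models are visible. If $W$ detects all of them, then $d\ge\delta e^{cr^2}/L$. Since $r^2\ge L$ and $r\ge\alpha^2L/(2t^2)$, the bound follows. ∎

## Appendix A. Tail bounds for Hadamard products and proof of Proposition 5.2

Let $V\in\mathbb R^{L\times r}$ have i.i.d. $\mathcal N(0,1/r)$ entries, where $\sqrt L\le r\le L$. For a fixed $U\in\mathbb R^{L\times r}$, define
$$F(V)=\|VV^\top\circ UU^\top\|^{1/2}=\max_{\|x\|\le1}\|V^\top D_xU\|_F,\qquad D_x=\operatorname{diag}(x).$$
For typical $U$ and $V$ we have $F\le2+o(1)$, as the Marchenko–Pastur edge for random product vectors suggests [AHH12]. Direct Gaussian concentration gives a failure probability $e^{-cr}$. We need $e^{-cr^2}$, and we obtain it after discarding irregular matrices.

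Fix $\eta\in(0,1/10)$. All $o(1)$ terms refer to $L\to\infty$ and are uniform in $r$. Write $V_S$ for the rows of $V$ indexed by $S$. A *frame* is a matrix with orthonormal rows, and distances to frames are measured in operator norm.

We use three standard facts.

1. **Singular values** [DS01]. We have $\|V_S\|\le1+\sqrt{|S|/r}+u$ except with probability $e^{-ru^2/2}$. If $|S|\le r$, then $V_S$ is within $\sqrt{|S|/r}+u$ of its polar factor, which is a frame, except with probability $2e^{-ru^2/2}$.

2. **Gaussian concentration** [Led01]. The Frobenius distance from $V$ to a set of probability at least $1/2$ exceeds $u$ with probability at most $e^{-ru^2/2}$. A $K$-Lipschitz function exceeds its mean, or its median, by $u$ with probability at most $e^{-ru^2/(2K^2)}$.

3. **Norms of Gaussian series** [BBvH23, Corollary 2.2 and Lemma 2.5]. Let $\Xi$ be a centered Gaussian matrix with both dimensions at most $D$. Put $\sigma_1^2=\|\mathbb E\Xi\Xi^\top\|$ and $\sigma_2^2=\|\mathbb E\Xi^\top\Xi\|$, and let $\nu^2$ be the norm of the covariance matrix of its entries. Then
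$$\mathbb E\|\Xi\|\le\sigma_1+\sigma_2+C\sqrt{\nu\max(\sigma_1,\sigma_2)}\,(\log D)^{3/4}.$$

### A.1. Regular matrices

Put $\tau(k)=3\sqrt{k\log(eL/k)/r}$, which is increasing on $[1,L]$. Call $V$ *regular* if it has the following properties.

- **(R1)** $\|V\|\le2+\sqrt{L/r}$, and every row has norm in $[1-\eta,1+\eta]$.
- **(R2)** For every nonempty $S$, we can write $V_S=\tilde V_S+E_S$ with $\|\tilde V_S\|\le2+\sqrt{|S|/r}$ and $\|E_S\|_F\le\tau(|S|)$.
- **(R3)** Whenever $T\subset S$, $|T|=\lceil\sqrt r\rceil$ and $|S|\le\eta^2r$, we can write $V_S=O+\Delta+E$. Here $O$ is a frame, $\|\Delta\|\le4\eta$, $\|E\|_F\le3\sqrt{\log L}$, and the rows of $E$ indexed by $T$ vanish.

**Lemma A.1.** *The matrix $V$ is regular with probability $1-o(1)$.*

*Proof.* Fact 1 and a union bound give (R1). They also show that, with probability $1-o(1)$, every $V_T$ with $|T|=\lceil\sqrt r\rceil$ is within $\eta$ of its polar factor. Here we use $\sqrt r\log L=o(r)$.

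By Facts 1 and 2, (R2) fails for a given set of size $k$ with probability at most $(eL/k)^{-9k/2}$. There are at most $(eL/k)^k$ such sets, and the sum over $k$ is $o(1)$.

For (R3), fix $T\subset S$. With probability $1-o(1)$, the matrix $V_S$ is within $2\eta$ of a frame. After replacing its rows $V_T$ by their polar factor, it is within $3\eta$ of a frame with probability $1-o(1)$. This polar factor is independent of $V_{S\setminus T}$, and $O(r)$ acts transitively on frames by right multiplication. So the same holds, with the same probability, when $V_T$ is replaced by any fixed frame.

Now condition on any value of $V_T$ within $\eta$ of a frame. The set of $V_{S\setminus T}$ for which $V_S$ is within $4\eta$ of a frame has probability at least $1/2$. By Fact 2, the distance from $V_{S\setminus T}$ to this set exceeds $3\sqrt{\log L}$ with probability at most $L^{-9r/2}$. A union bound over at most $L^{2r}$ pairs $(T,S)$ finishes the proof. ∎

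### A.2. The tail bound

**Lemma A.2.** *There is $c=c(\eta)>0$ such that, for all large $L$ and every regular $U$,*
$$\mathbb P\big[V\text{ is regular and }F(V)>2+28\eta\big]\le e^{-cr^2}.$$

*Proof.* For $I\subset[L]$, write $D_I$ for the restriction of $D_x$ to $I$, and put $[I]=V_I^\top D_IU_I$. By (R1), $\|D_IU_I\|_F\le2\|x_I\|$.

**Step 1: the typical value.** We have $F(V)=\|\Xi\|$, where the $\ell$-th row of $\Xi\in\mathbb R^{L\times r^2}$ is the tensor product of the $\ell$-th rows of $V$ and $U$. Here $\mathbb E\Xi\Xi^\top$ is the diagonal part of $UU^\top$, and $\mathbb E\Xi^\top\Xi=r^{-1}I_r\otimes U^\top U$. Hence
$$\sigma_1\le1+\eta,\qquad\sigma_2=\frac{\|U\|}{\sqrt r}\le\frac2{\sqrt r}+\frac{\sqrt L}r\le1+o(1),\qquad\nu\le\frac2{\sqrt r}.$$
Fact 3 gives $\mathbb EF\le2+2\eta$. Since $F$ is $2$-Lipschitz,
$$\mathbb P[F(V)\le2+3\eta]=1-o(1).\tag{A.1}$$

**Step 2: choice of scales.** Let $\theta\in(0,1/e)$ be a constant depending only on $\eta$, to be fixed in Step 3. Put
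$$A=1+3\sqrt{\log(e/\theta)},\qquad J=\lceil\eta^{-2}\rceil,\qquad M=\big\lceil40\eta^{-2}(1+\log(9/\eta))\big\rceil.$$
Let $k_0=\lfloor M^{-J}\min(\eta^2,A^{-2})\,r\rfloor$, and $k_j=M^jk_0$ for $0\le j\le J$.

Given a unit vector $x$, rank its coordinates by decreasing absolute value, breaking ties by index. For $0\le j<J$, split $[L]$ into three parts:

- the *head* $S$, of ranks at most $k_j$;
- the *middle* $I$, of ranks in $(k_j,k_{j+1}]$;
- the *tail* $I'$, of all remaining ranks.

The $J$ middles are disjoint, so $\|x_I\|\le\eta$ for at least one $j$.

**Step 3: the tail.** Fix $j$ and $x$. For $b\ge0$ with $n_b:=2^bk_{j+1}<L$, let $I_b$ be the set of coordinates with rank in $(n_b,2n_b]$. Put $m_b=\max_{\ell\in I_b}|x_\ell|$. The ordering gives
$$m_b^2\le1/n_b,\qquad\sum_bn_bm_b^2\le2.$$

Fix decompositions of $U$ as in (R2). Define $N_j(x)\in\mathbb R^{L\times r}$ to vanish outside the tail. On the rows $I_b$, let it equal $D_{I_b}\tilde U_{I_b}$ if $n_b\le\theta L$, and $D_{I_b}U_{I_b}$ otherwise. In both cases this block has norm at most $m_b(2+A\sqrt{n_b/r})$. Therefore
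$$\|N_j(x)\|^2\le\sum_bm_b^2\Big(8+\frac{2A^2n_b}r\Big)\le\frac{16}{k_{j+1}}+\frac{4A^2}r\le\frac{20}{k_{j+1}}.\tag{A.2}$$

If $V$ is regular, then $\|V_{I_b}\|\le2+2\tau(n_b)$. Using $r\ge\sqrt L$, we obtain
$$\big\|[I']-V^\top N_j(x)\big\|_F\le\sum_{n_b\le\theta L}\frac{(2+2\tau(n_b))\,\tau(n_b)}{\sqrt{n_b}}\le\sum_{n_b\le\theta L}\Big(6\sqrt{\frac{\log(eL)}r}+18\sqrt{\frac{n_b}L}\log\frac{eL}{n_b}\Big).$$
The right side is at most $o(1)+C\sqrt\theta\log(e/\theta)$, for an absolute constant $C$. We fix $\theta$ so small that, for large $L$,
$$\big\|[I']-V^\top N_j(x)\big\|_F\le\eta.\tag{A.3}$$

**Step 4: concentration with the head frozen.** For $j<J$, a set $S$ of size $k_j$ and a $k_j\times r$ frame $O$, define
$$H_{j,S,O}(V)=\sup_x\big\|O^\top D_SU_S+V^\top N_j(x)\big\|_F,$$
where the supremum is over unit vectors with head $S$. This function depends only on the rows of $V$ outside $S$. By (A.2), it is $\sqrt{20/k_{j+1}}$-Lipschitz. By rotation invariance, its law does not depend on $O$.

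To bound its median, we may therefore take $O$ to be the polar factor of $V_S$, which is independent of the other rows. With probability $1-o(1)$, the matrix $V$ is regular, $\|V_S-O\|\le2\eta$, and the event in (A.1) holds. Then (A.3) gives
$$H_{j,S,O}(V)\le F(V)+4\eta+\eta\le2+8\eta.$$
So for every fixed $O$ the median is at most $2+8\eta$, and Fact 2 yields
$$\mathbb P[H_{j,S,O}(V)>2+9\eta]\le\exp(-\eta^2rk_{j+1}/40).$$

Let $O$ range over an $\eta$-net of the frames, of size at most $(3/\eta)^{rk_j}$. Since $L\le3^r$, there are at most $(9/\eta)^{rk_j}$ pairs $(S,O)$. By the choice of $M$, outside an event of probability $Je^{-rk_0}$ we have
$$H_{j,S,O}(V)\le2+9\eta\qquad\text{for all }j,\text{ all }S\text{ and all }O\text{ in the net}.\tag{A.4}$$

**Step 5: conclusion.** Suppose that $V$ is regular and that (A.4) holds. Given a unit vector $x$, choose $j$ with $\|x_I\|\le\eta$. Let $T\subset S$ consist of the $\lceil\sqrt r\rceil$ highest-ranked coordinates, so that $|x_\ell|\le r^{-1/4}$ outside $T$. By (R2), both $\|U_S\|$ and $\|U_I\|$ are $O(\sqrt{\log L})$.

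For the middle, (R2) applied to $V$ gives
$$\|[I]\|_F\le3\cdot2\eta+\tau(r)\,r^{-1/4}\|U_I\|\le7\eta.$$
For the head, write $V_S=O+\Delta+E$ as in (R3), and let $O'$ be a net point within $\eta$ of $O$. Since $E$ vanishes on the rows $T$,
$$\big\|[S]-O'^\top D_SU_S\big\|_F\le2\cdot5\eta+3\sqrt{\log L}\,r^{-1/4}\|U_S\|\le11\eta.$$
Together with (A.3) and (A.4), these bounds give
$$\|V^\top D_xU\|_F\le(2+9\eta)+7\eta+11\eta+\eta=2+28\eta.$$
Finally, $Je^{-rk_0}\le e^{-cr^2}$ for large $L$, because $k_0$ is at least a constant multiple of $r$. ∎

### A.3. Proof of Proposition 5.2

We choose regular matrices $V^1,V^2,\dots$ one at a time, so that
$$\big\|V^i(V^i)^\top\circ V^j(V^j)^\top\big\|\le(2+28\eta)^2\qquad\text{for }i\ne j.$$
Suppose that fewer than $\frac12e^{cr^2}$ have been chosen. By Lemmas A.1 and A.2, a fresh Gaussian matrix is, with positive probability, regular and compatible with all of them. So the process produces at least $\frac12e^{cr^2}$ matrices.

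Normalize the rows of $V^i$, and let $\Gamma^i$ be their Gram matrix. It has unit diagonal and rank at most $r$. By (R1),
$$\|\Gamma^i\circ\Gamma^j\|\le(1-\eta)^{-4}(2+28\eta)^2.$$
This is at most $4+\xi$ when $\eta$ is small. Decreasing $c$ absorbs the factor $\frac12$. ∎

## References

[AHH12] A. Ambainis, A. W. Harrow and M. B. Hastings. Random tensor theory: extending random matrix theory to mixtures of random product states. *Comm. Math. Phys.* 310 (2012).

[BBC17] S. Belinschi, H. Bercovici and M. Capitaine. On the outlying eigenvalues of a polynomial in large independent random matrices. arXiv:1703.08102.

[BBvH23] A. S. Bandeira, M. T. Boedihardjo and R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.* 234 (2023). arXiv:2108.06312.

[BCSvH24] A. S. Bandeira, G. Cipolloni, D. Schröder and R. van Handel. Matrix concentration inequalities and free probability II. Two-sided bounds and applications. arXiv:2406.11453.

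[DHL26] H. Du, H. Hu and S. Lepsveridze. Optimal spectral algorithms for correlated two-view models in high dimensions. arXiv:2605.19364.

[DS01] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 2001.

[Dud74] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10 (1974).

[Led01] M. Ledoux. *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

[Leh99] F. Lehner. Computing norms of free operators with matrix coefficients. *Amer. J. Math.* 121 (1999).

[Li25] Z. Li. The algorithmic phase transition in correlated spiked models. arXiv:2511.06040.

[Mal12] C. Male. The norm of polynomials in large random and deterministic matrices. *Probab. Theory Related Fields* 154 (2012).

[MZ25] P. Mergny and L. Zdeborová. Spectral thresholds in correlated spiked models and fundamental limits of partial least squares. Preprint, 2025.

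[Pis03] G. Pisier. *Introduction to Operator Space Theory*. Cambridge University Press, 2003.

[Pis14a] G. Pisier. Quantum expanders and geometry of operator spaces. *J. Eur. Math. Soc.* 16 (2014). arXiv:1209.2059.

[Pis14b] G. Pisier. Random matrices and subexponential operator spaces. *Israel J. Math.* 203 (2014).

[Ran55] R. A. Rankin. The closest packing of spherical caps in $n$ dimensions. *Proc. Glasgow Math. Assoc.* 2 (1955).

[RM14] E. Richard and A. Montanari. A statistical model for tensor PCA. *Advances in Neural Information Processing Systems* 27 (2014).

[Sch05] H. Schultz. Non-commutative polynomials of independent Gaussian random matrices. The real and symplectic cases. *Probab. Theory Related Fields* 131 (2005).

[YSL26] X. Yang, S. Sen and Y. M. Lu. Sharp spectral thresholds for multi-view spiked Wigner models. arXiv:2605.19894.
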